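# SHARP MOMENT CONDITIONS FOR ESTIMATING THE ASYMPTOTIC DISPERSION OF THE $L_1$ MEDIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The plug in estimate of the asymptotic dispersion of the sample $L_1$ median is studied for distributions that are not carried by a line and have a finite first inverse moment about the median. A finite second inverse moment is necessary and sufficient for its Hessian factor to attain the rate $n^{-1/2}$ in probability, and likewise the iterated logarithm rate almost surely. An inverse moment of order $1\le p<2$ gives the rate $o(n^{-(p-1)/2})$, which no estimator improves for all such distributions. This rate holds in probability, and almost surely if the distribution is not carried by a plane. In the plane, an integral test decides strong consistency for densities comparable near the median to a nondecreasing function of the distance from it.

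*Key words and phrases:* $L_1$ median, asymptotic dispersion, inverse moments, strong consistency, law of the iterated logarithm, random walk, integral test.

## 1. Introduction

Let $X,X_1,X_2,\ldots$ be i.i.d. with a distribution $F$ on $R^d$, $d\ge2$. Throughout, $F$ is not carried by a line. The $L_1$ median $\theta$ is then the unique minimizer of $E(|X-\phi|-|X|)$; see Milasevic and Ducharme (1987). The sample median $\theta_n$ minimizes

$$G_n(\phi)=\sum_{i=1}^n|X_i-\phi|. \tag{1.1}$$

If the data are collinear and the minimizers form a segment, we take its midpoint. When $E|X-\theta|^{-1}<\infty$, the vector $n^{1/2}(\theta_n-\theta)$ is asymptotically normal with dispersion $D=A^{-1}BA^{-1}$. The matrices $A,B$ and the plug in estimates $A_n,B_n,D_n$ are defined in Section 2. The Hessian $A$ is the difficult factor, because a single observation close to $\theta_n$ can make $A_n$ very large.

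Bose and Chaudhuri (1993) estimated $D$ by splitting the sample, assuming a locally bounded density. Bose (1995) treated the plug in estimate. Write $b_n=(2n^{-1}\log\log n)^{1/2}$. His main theorem gives $A_n-A=O_P(n^{-1/2})$ if $E|X-\theta|^{-2}<\infty$. It gives $A_n-A=O(b_n)$ a.s. under the strictly stronger condition

$$\sum_{i}P\{|X-\theta|^{-2}\ge \epsilon i/\log\log i\}<\infty\quad\text{for all }\epsilon>0. \tag{1.2}$$

He suggested that the estimate might have no good asymptotic properties without such conditions.

Among later papers, Möttönen et al. (2010) discuss the same estimate for bounded densities. Dürre et al. (2014) treat the bounded factor $B_n$, obtaining strong consistency and asymptotic normality under weak inverse moment conditions. Recursive estimates are studied by Godichon-Baggioni (2019) and by Godichon-Baggioni and Lu (2023). The latter obtain almost sure rates for a Hessian estimate when $\sup_\phi E|X-\phi|^{-6}<\infty$.

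Assuming $E|X-\theta|^{-1}<\infty$, we prove the following. Parts (a)–(c) need no density and allow atoms away from $\theta$.

(a) If $E|X-\theta|^{-p}<\infty$ with $1\le p<2$, then $D_n-D=o_P(n^{-(p-1)/2})$. The same rate holds almost surely if $F$ is not carried by a plane. For such $F$, the first inverse moment alone makes $D_n$ strongly consistent.

(b) Each of Bose's two conclusions about $A_n$ is *equivalent* to $E|X-\theta|^{-2}<\infty$. In particular (1.2) can be dropped. We also find the exact constant in the law of the iterated logarithm.

(c) No estimator improves the rate in (a) for all distributions satisfying its moment condition.

(d) For $d=2$, strong consistency holds under a condition slightly weaker than a second inverse moment. That condition is also necessary for densities comparable near $\theta$ to a nondecreasing function of $|x-\theta|$.

Bose's theorem allows any location estimate with the right rate, and in that generality (1.2) cannot be dropped (Remark (a)). Our results concern the minimizer of (1.1). Its estimating equation shows that an observation can be very close to $\theta_n$ only if a certain random walk attached to that observation is close to the origin. This is why the plane differs from higher dimensions.

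## 2. Results and discussion

We use $|\cdot|$ for the Euclidean norm and for the operator norm. Set $U(0)=0$, $Q(0)=0$, and for $x\ne0$,

$$U(x)=x/|x|,\qquad Q(x)=|x|^{-1}\{I-U(x)U(x)^T\}.$$

ASSUMPTION A. $E|X-\theta|^{-1}<\infty$.

Under this assumption $EU(X-\theta)=0$, and $A=EQ(X-\theta)$ is finite and positive definite. Put $B=E(UU^T)(X-\theta)$ and

$$A_n=n^{-1}\sum_{i=1}^nQ(X_i-\theta_n),\qquad B_n=n^{-1}\sum_{i=1}^n(UU^T)(X_i-\theta_n).$$

The estimate $D_n=A_n^{-1}B_nA_n^{-1}$ is defined as soon as the data are not collinear.

THEOREM 2.1. *Suppose $E|X-\theta|^{-p}<\infty$, where $1\le p<2$.*

(a) *Both $A_n-A$ and $D_n-D$ are $o_P(n^{-(p-1)/2})$.*

(b) *If $F$ is not carried by a two dimensional plane, both are $o(n^{-(p-1)/2})$ almost surely.*

The next result concerns $p=2$. We keep the label used by Bose (1995).

ASSUMPTION C. $E|X-\theta|^{-2}<\infty$.

Under Assumption C, let $\dot A(v)=E\,\partial_vQ(X-\theta)$ and $\dot B(v)=E\,\partial_v(UU^T)(X-\theta)$, where $\partial_v$ is the derivative in the direction $v$. With $u=U(x-\theta)$, define

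$$\begin{aligned}
\psi_A(x)&=Q(x-\theta)-A-\dot A(A^{-1}u),\\
\psi_B(x)&=uu^T-B-\dot B(A^{-1}u),\\
\psi_D&=A^{-1}\psi_BA^{-1}-A^{-1}\psi_AD-D\psi_AA^{-1}.
\end{aligned}$$

THEOREM 2.2. *Under Assumption* A, *for every $d\ge2$, the following are equivalent.*

(i) *Assumption* C *holds.*

(ii) $A_n-A=O_P(n^{-1/2})$.

(iii) $A_n-A=O(b_n)$ *almost surely.*

*When they hold,*

$$\limsup_{n\to\infty}\frac{|A_n-A|}{b_n}=\max_{|v|=1}\{E(v^T\psi_A(X)v)^2\}^{1/2}\quad\text{a.s.}, \tag{2.1}$$

*and the same formula holds for $D_n-D$ with $\psi_D$ in place of $\psi_A$.*

The rate in Theorem 2.1 is best possible in the following sense.

THEOREM 2.3. *Let $d\ge2$, $1\le p<2$ and $0<\epsilon_n\to0$, and let $\hat D_n$ be any sequence of estimators. There is an $F$, not carried by a hyperplane, with $E|X-\theta|^{-p}<\infty$, for which $\hat D_n-D$ is not $O_P(\epsilon_nn^{-(p-1)/2})$.*

The last result shows that the exclusion of planes in Theorem 2.1(b) is needed.

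THEOREM 2.4. *Let $d=2$ and let Assumption* A *hold.*

(a) *If*

$$E\left[\frac{|X-\theta|^{-2}}{\log(e+|X-\theta|^{-1})}\right]<\infty, \tag{2.2}$$

*then $A_n-A$ and $D_n-D$ are $O(n^{-1/2+\epsilon})$ a.s. for every $\epsilon>0$.*

(b) *Suppose $F$ has a density $f$ with $f(x)\ge\lambda(|x-\theta|)$ near $\theta$, where $\lambda\ge0$ is nondecreasing and*

$$\int_0^{1/2}\frac{\lambda(t)}{t\log(1/t)}\,dt=\infty. \tag{2.3}$$

*Then almost surely $\limsup|A_n|=\infty$, and the smallest eigenvalue of $D_n$ has lower limit zero.*

If $f(x)$ lies between two positive multiples of $\lambda(|x-\theta|)$ near $\theta$, then (2.3) is exactly the failure of (2.2).

The proofs rest on three lemmas, all under Assumption A. From now on $\theta=0$, except in the proof of Theorem 2.3. The letters $c,C$ denote positive nonrandom constants that may change from line to line, and $\delta>0$ is a sufficiently small constant. Put

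$$S_n(x)=\sum_{i=1}^nU(X_i-x),\qquad V_n=n^{-1}\sum_{i=1}^n|Q(X_i-\theta_n)|=\frac{\operatorname{tr}A_n}{d-1},\qquad V=E|X|^{-1}.$$

For $y\ne0$, $Q(y)$ is the derivative of $U$ at $y$, and $|Q(y)|=|y|^{-1}$. By homogeneity the derivatives of $U$ of order $j$ are $O(|y|^{-j})$. We have, for all $x$,

$$|U(y-x)-U(y)|\le\frac{2|x|}{|y|},\qquad |U(y-x)-U(y)+Q(y)x|\le\frac{C|x|}{|y|}\min\Big(1,\frac{|x|}{|y|}\Big). \tag{2.4}$$

The first bound follows from the triangle inequality. The second follows from Taylor's formula if $|x|\le|y|/2$, and from the first otherwise.

The first lemma is of a standard kind for convex minimization; compare Haberman (1989) and Niemiro (1992).

LEMMA 2.1. *Almost surely, the following hold for all large $n$.*

(a) *For $|u|\le1$, the function $G_n(x)-u^Tx$ has a unique minimizer, of norm at most $C(|S_n(0)|+|u|)/n$.*

(b) *If $u,u'$ are subgradients of $G_n$ at points $\phi,\phi'$ of norm less than $\delta$, then $|\phi-\phi'|\le C|u-u'|/n$.*

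*Moreover, $\theta_n=A^{-1}S_n(0)/n+o(|S_n(0)|/n)$ a.s.*

PROOF. Choose $\eta>0$ so that $E[Q(X);|X|>\eta]$ is positive definite. For $|x|\le\eta/2$, a term of $G_n$ with $|X_i|>\eta$ has Hessian within $C|x|$ of $Q(X_i)$. The other terms are convex. By the strong law, $G_n(x)-cn|x|^2$ is eventually convex on $|x|\le\delta$. This gives (b). It also gives (a), since $G_n$ is convex and has gradient $-S_n(0)=o(n)$ at $0$.

In particular $\theta_n\to0$, so the strong law and dominated convergence give

$$\sum_{i\le n}|X_i|^{-1}\min(1,|\theta_n|/|X_i|)=o(n).$$

The condition for a minimum of $G_n$ is

$$|S_n(\theta_n)|\le\#\{i\le n:X_i=\theta_n\}. \tag{2.5}$$

By the preceding display the right side is $o(n|\theta_n|)$. By (2.4), $S_n(\theta_n)=S_n(0)-nA\theta_n+o(n|\theta_n|)$. The last assertion follows. □

Henceforth $N$ runs through $4,8,16,\ldots$. When $n$ and $N$ occur together, $N\le n<2N$ unless stated otherwise. Write $R=N^{1/2}$, $r=N^{-1/2}$ and

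$$M_N=C_0\Big(1+r\max_{m\le2N}|S_m(0)|\Big).$$

Here $C_0\ge1$ is chosen by Lemma 2.1 so that, almost surely for large $n$, $|\theta_n|\le rM_N\le\delta/2$. Deleting $X_i$ changes each $S_m(0)$ by at most one. Doob's inequality therefore gives

$$E(M_N^4\mid X_i)\le C. \tag{2.6}$$

The second lemma is a quantitative form of the classical difference between random walks in two and three dimensions (Dvoretzky and Erdős (1951)). Its proof uses the usual logarithmic and Newtonian test functions. Let

$$\ell(y)=(1+|y|)^{-1}I(|y|\le R).$$

LEMMA 2.2. *Fix an index $i$ and a point $|x|\le\delta$, and put $Z_n=\sum_{j\le n,\,j\ne i}U(X_j-x)$. With $\gamma(x)=\exp(-cN|x|^2)$, the following hold uniformly in $i,x,n,N$.*

(a) $E\ell(Z_n)\le Cr\gamma(x)$ *and* $E\ell(Z_n)^2\le Cr^2\gamma(x)\log N$.

(b) *For $1\le t\le R$,* $\ P(\min_{N\le n<2N}|Z_n|\le t)\le C\gamma(x)/\log(2R/t)$.

(c) *If $F$ is not carried by a plane, then $E\ell(Z_\tau)\le Cr\gamma(x)$ for every stopping time $\tau\in[N,2N)$ of the filtration $\sigma(X_j:j\le n,\ j\ne i)$.*

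PROOF. Take $q=2$ for (a) and (b), and $q=3$ for (c). Then $B$ has rank at least $q$. Let $\xi=U(X-x)$. By (2.4), $E\xi=-Ax+o(|x|)$ and $E\xi\xi^T\to B$ as $x\to0$. Hence, for small $\delta$, we have $c|x|\le|E\xi|\le C|x|$, and there is a $q\times d$ matrix $L=L(x)$ with

$$|L|\le C_1,\qquad E(L\xi)(L\xi)^T=I,\qquad \operatorname{Cov}(L\xi)\ge I/2,$$

where $C_1\ge1$ is a constant.

The inequality of Esseen (1968) states that, for a random vector $Y$ in $R^q$ and $a>0$,

$$\sup_zP(|Y-z|\le1)\le C_{a,q}\int_{|t|\le a}|\varphi_Y(t)|\,dt,$$

where $\varphi_Y$ is the characteristic function. Since $L\xi$ is bounded, $|\varphi_{L\xi}(t)|\le e^{-c|t|^2}$ for $|t|\le c$. Thus a sum $Z$ of $m$ independent copies of $\xi$ satisfies

$$\sup_zP(|LZ-z|\le1)\le Cm^{-q/2}. \tag{2.7}$$

We claim that

$$\sup_zP(|LZ_n-z|\le1,\ |Z_n|\le3R)\le Cr^q\gamma(x). \tag{2.8}$$

For bounded $R|x|$ this follows from (2.7). For large $R|x|$, split $Z_n$ into two independent sums of at least $N/4$ terms each. Since $|EZ_n|\ge cN|x|$, the event $|Z_n|\le3R$ forces one of them to differ from its mean by at least $cN|x|$. Apply Hoeffding's inequality to that sum and, conditionally on it, (2.7) to the other. This proves (2.8).

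Put $\rho(y)=1+|Ly|$. Summing (2.8) over unit cells of $R^q$ gives

$$E[\rho(Z_n)^{-s};|Z_n|\le3R]\le Cr^q\gamma(x)\times\begin{cases}R,&s=q-1,\\ \log N,&s=q,\\ 1,&s=q+1.\end{cases} \tag{2.9}$$

As $\ell\le C/\rho$, part (a) follows.

For the other parts, define on $R^q$

$$g(z)=\log\frac{3C_1R}{(1+|z|^2)^{1/2}}\quad(q=2),\qquad g(z)=(1+|z|^2)^{-1/2}\quad(q=3).$$

The Laplacians are $-2(1+|z|^2)^{-2}$ and $-3(1+|z|^2)^{-5/2}$, both negative. Fix a smooth $\chi:R^d\to[0,1]$ equal to one on $|y|\le1$ and to zero on $|y|\ge2$. Set $h(y)=g(Ly)\chi(ry)$.

On $|y|\le2R$ we have $\rho\le CR$ and $0\le g(Ly)\le CR\rho^{1-q}$. The derivatives of $g$ of order $j=1,2,3$ at $Ly$ are at most $C\rho^{2-q-j}$. The product rule gives

$$|\nabla h|\le C\rho^{1-q},\qquad E\,\xi^T(\nabla^2h)\xi\le Cr\rho^{1-q},\qquad|\nabla^3h|\le C\rho^{-q-1}.$$

In the middle bound, the term with both derivatives on $g$ is $\chi(ry)$ times the Laplacian of $g$, so it is nonpositive and has been dropped. Since $|\xi|\le1$, Taylor's formula yields

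$$Eh(y+\xi)-h(y)\le C\{(|x|+r)\rho(y)^{1-q}+\rho(y)^{-q-1}\}I(|y|\le3R).$$

By (2.9), $Eh(Z_N)\le Cr^{q-2}\gamma(x)$. Summing the expected increments up to a stopping time $\tau\in[N,2N)$ and using (2.9) again, we get

$$Eh(Z_\tau)\le Cr^{q-2}(1+R|x|)\gamma(x).$$

The factor $1+R|x|$ is absorbed by decreasing the constant in $\gamma$. For $q=3$ we have $\ell\le Ch$, which proves (c). For $q=2$ we have $h(y)\ge\log\{3R/(2t)\}$ on $|y|\le t$. Stopping on entry to this ball, or at $2N-1$ if it is not entered, proves (b). □

We now connect these walks with $A_n$. The quantities to be bounded are

$$\Delta_n=n^{-1}\sum_{i\le n}|Q(X_i-\theta_n)-Q(X_i)|,\qquad\Gamma_n=\sum_{i\le n}|X_i-\theta_n|^{-2}\in(0,\infty].$$

Let $\omega_N(x)=r/(r^2+|x|^2)$ and $e_N=E\omega_N(X)$. Define

$$\Omega_N=\frac{M_N^2}{N}\sum_{i\le2N}\omega_N(X_i),\qquad\Lambda_N=\frac1N\sum_{i\le2N}\frac{I(|X_i|\le r)}{|X_i|},$$

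$$W_{n,s}=\sum_{i\le n}\ell(S_n(X_i))^s\,I(|X_i|\le\delta),\qquad s=1,2.$$

Given $X_i=x$, we have $S_n(X_i)=Z_n$ for $n\ge i$. Also $R\gamma\le C\omega_N$. Hence (2.6) and Lemma 2.2(a) give

$$E\Omega_N+EW_{n,1}\le Ce_N,\qquad EW_{n,2}\le Cre_N\log N. \tag{2.10}$$

LEMMA 2.3. *There is a constant $\kappa>0$ such that, almost surely for all large $n$, the inequality $\Omega_N+W_{n,1}\le\kappa$ implies*

$$\Delta_n\le C(\Omega_N+\Lambda_N+W_{n,1}),\qquad\Gamma_n\le C(N^{3/2}\Omega_N+N^2W_{n,2}).$$

PROOF. Let $\kappa\le1/5$, and let $n$ be so large that $|\theta_n|\le rM_N\le\delta/2$. Call an index $i\le n$ *inner* if $|X_i|\le2rM_N$. For such an index $R\le5M_N^2\omega_N(X_i)$. So there are at most $5R\Omega_N\le R$ inner indices.

Suppose $\theta_n$ coincides with $m\ge1$ observations. They are inner, so (2.5) gives $|S_n(\theta_n)|\le m\le R$. Then $W_{n,1}\ge m/(1+m)\ge1/2$, which is impossible. Thus $\theta_n$ is not an observation, and $S_n(\theta_n)=0$. By (2.4),

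$$|S_n(X_i)|=|S_n(X_i)-S_n(\theta_n)|\le2nV_n|X_i-\theta_n|.$$

For inner $i$ we have $|S_n(X_i)|\ge1$, because $W_{n,1}<1/2$. Therefore

$$|X_i-\theta_n|^{-1}\le8NV_n\{r+\ell(S_n(X_i))\}.$$

We also have $|X_i|^{-1}\le R+|X_i|^{-1}I(|X_i|\le r)$.

For the remaining indices $|X_i|\ge2\max(r,|\theta_n|)$, and hence

$$|Q(X_i-\theta_n)-Q(X_i)|\le CM_N\omega_N(X_i),\qquad|X_i-\theta_n|^{-2}\le8R\,\omega_N(X_i).$$

Summing, and using the bound on the number of inner indices, we obtain

$$\begin{aligned}\Delta_n&\le C(1+V_n)(\Omega_N+W_{n,1})+\Lambda_N,\\ \Gamma_n&\le C(1+V_n)^2(N^{3/2}\Omega_N+N^2W_{n,2}).\end{aligned}$$

Now $V_n$ is finite and $V_n\le n^{-1}\sum_{i\le n}|X_i|^{-1}+\Delta_n$. If $\kappa$ is small enough, the first bound and the strong law give $V_n\le C+V_n/2$ for large $n$. Thus $V_n\le C$, and the lemma follows. □

PROOF OF THEOREM 2.1. Let $a=(p-1)/2$. Splitting the sum at $r=|x|$ gives $\sum_NN^a\omega_N(x)\le C|x|^{-p}$. Hence

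$$\sum_NN^ae_N<\infty. \tag{2.11}$$

By (2.10), $N^a\Omega_N\to0$ a.s. and $N^aW_{n,1}\to0$ in probability. By the strong law,

$$N^a\Lambda_N\le N^{-1}\sum_{i\le2N}|X_i|^{-p}I(|X_i|\le r)\to0\quad\text{a.s.}$$

Lemma 2.3 now gives $\Delta_n=o_P(n^{-a})$.

Suppose $F$ is not carried by a plane. Let $\tau$ be the first $n\in[N,2N)$ with $W_{n,1}>t$, or $2N-1$ if there is none. Given $X_i$, it is a stopping time for the other observations. Applying Lemma 2.2(c) to each term of $W_{\tau,1}$ gives

$$tP\Big(\max_{N\le n<2N}W_{n,1}>t\Big)\le EW_{\tau,1}\le CNr\,E\gamma(X)\le Ce_N.$$

Take $t=\epsilon N^{-a}$. By (2.11) and the Borel–Cantelli lemma, $N^aW_{n,1}\to0$ a.s. So in this case $\Delta_n=o(n^{-a})$ a.s.

In both cases the Marcinkiewicz–Zygmund strong law gives

$$n^{-1}\sum_{i\le n}Q(X_i)-A=o(n^{1/p-1})=o(n^{-a})\quad\text{a.s.}$$

This proves the assertions on $A_n$. As in Bose (1995), (2.4) gives

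$$\Big|B_n-n^{-1}\sum_{i\le n}(UU^T)(X_i)\Big|\le4|\theta_n|\,n^{-1}\sum_{i\le n}|X_i|^{-1}.$$

Thus $B_n-B=O(b_n)$ a.s. The assertions on $D_n$ follow because $A$ is invertible. □

PROOF OF THEOREM 2.2. Assume (i). For any $K>0$, (2.6) gives

$$\sum_NP\Big(\min_{i\le2N}|X_i|\le KrM_N\Big)\le C_KE\sum_NN\min(1,N^{-2}|X|^{-4})\le C_KE|X|^{-2}<\infty.$$

Hence $\max_{i\le n}|\theta_n|/|X_i|\to0$ a.s. We may therefore expand every $Q(X_i-\theta_n)$ to first order about $X_i$. The average of the remainders is at most

$$C|\theta_n|\max_{i\le n}\frac{|\theta_n|}{|X_i|}\cdot\frac1n\sum_{i\le n}|X_i|^{-2}=o(|\theta_n|).$$

The strong law and Lemma 2.1 give

$$A_n-A=n^{-1}\sum_{i\le n}\psi_A(X_i)+o(|S_n(0)|/n)\quad\text{a.s.} \tag{2.12}$$

The same argument applies to $B_n$, and consequently $D_n-D=n^{-1}\sum_{i\le n}\psi_D(X_i)+o(b_n)$ a.s. The summands are centred, symmetric and square integrable. This proves (ii). The Hartman–Wintner law, applied to $v^T\psi_Av$ and $v^T\psi_Dv$ on finer and finer finite nets of unit vectors $v$, proves (iii), (2.1) and its analogue for $D_n$.

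Conversely, assume (ii) or (iii). In either case $V_n-V=O_P(b_n)$. We first show that $e_N$ decays like a power of $N$, and then deduce (i).

*Step 1.* Put $m_N=P(|X|\le r)$. We claim that for some $\kappa'>0$ and all large $N$,

$$e_N\log N\le\kappa'\quad\text{implies}\quad m_N\le N^{-3/4}. \tag{2.13}$$

If not, there is a sequence of $N$ along which $e_N\log N\to0$ and $m_N>N^{-3/4}$. Add to $X_1,\ldots,X_N$ a further $s=\lfloor N^{1/10}\rfloor$ independent observations from $F$ conditioned on $|x|\le r$. Let $\theta',V',\Gamma'$ refer to the enlarged sample.

By unimodality, a unit shift moves the binomial law with parameters $N,m_N$ by at most $C(Nm_N)^{-1/2}$ in total variation. Condition on the number of points in $|x|\le r$. It follows that the enlarged sample, taken without its order, is within $Cs(Nm_N)^{-1/2}=o(1)$ in total variation of an i.i.d. sample of size $N+s$. Hence Lemmas 2.1 and 2.3, (2.10) and the hypothesis give

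$$\theta'=O_P(r),\qquad\Gamma_N+\Gamma'=o_P(N^{3/2}),\qquad(N+s)V'-NV_N=O_P(Nb_N)=o_P(sR).$$

At $\theta'$ the function $G_N$ has a subgradient of norm at most $s$. So $\theta'-\theta_N=O_P(s/N)$ by Lemma 2.1(b). Now use

$$\big||y-\phi|^{-1}-|y-\phi'|^{-1}\big|\le|\phi-\phi'|\,(|y-\phi|^{-2}+|y-\phi'|^{-2}). \tag{2.14}$$

It shows that the original observations contribute $o_P(sR)$ to $(N+s)V'-NV_N$. The new ones contribute at least $s/(r+|\theta'|)$, which is not $o_P(sR)$. This contradiction proves (2.13).

Considering $|x|\le r$ and $|x|>r$ separately gives $e_{16N}\le e_N/2+4Rm_N$. So for large $N$, the inequality $e_N\log N\le\kappa'$ implies

$$e_{16N}\le e_N/2+4N^{-1/4}\quad\text{and}\quad e_{16N}\log(16N)\le\kappa'.$$

By (2.11) with $p=1$, $\liminf e_N\log N=0$. The recursion can therefore be started at some large $N_1$, and it gives $e_{16^jN_1}=O(j2^{-j})$. Since $e_{2N}\le2^{1/2}e_N$, we conclude that $e_N=O(N^{-1/5})$. By (2.10), the Borel–Cantelli lemma and Lemma 2.3 with $n=N$,

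$$\Gamma_N=O(N^{4/3})\quad\text{a.s.} \tag{2.15}$$

*Step 2.* Fix a small $\eta>0$ with $p_\eta=P(|X|>\eta)\ge1/2$. Let $Y$ have the law of $X$ given $|X|>\eta$. Write the linear regression

$$|Y|^{-1}=\alpha+\beta^TU(Y)+\zeta(Y),$$

where $\beta$ is in the range of $B$, and $\zeta(Y)$ is centred and uncorrelated with $U(Y)$. Let $\sigma_\eta^2=E\zeta(Y)^2$. As $\eta\to0$, the covariance of $U(Y)$ tends to $B$ and $E|Y|^{-1}$ stays bounded. Thus $\alpha$ and $\beta$ stay bounded. By monotone convergence, (i) will follow if $\sigma_\eta$ stays bounded.

We use the following case of Einmahl (1989). The partial sums of bounded, centred i.i.d. vectors can be coupled with a Gaussian random walk of the same covariance so that the difference at time $m$ is $o(m^{1/8})$ a.s. Apply this to $(U(Y_j)-EU(Y),\zeta(Y_j))$, where the $Y_j$ are independent copies of $Y$. The Gaussian walk has the form $(\Phi_m,\sigma_\eta\Psi_m)$, with $\Psi$ a standard walk independent of $\Phi$.

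The pair $(\Phi,-\Psi)$ has the same law as $(\Phi,\Psi)$. Using the conditional law of $(Y_j)$ given the pair, draw a second i.i.d. sequence $(Y_j')$ coupled in the same way with $(\Phi,-\Psi)$. Almost surely,

$$\begin{aligned}\sum_{j\le m}\{U(Y_j)-U(Y_j')\}&=o(m^{1/8}),\\ \sum_{j\le m}(|Y_j|^{-1}-|Y_j'|^{-1})&=2\sigma_\eta\Psi_m+o(m^{1/8}).\end{aligned} \tag{2.16}$$

Take an independent i.i.d. sequence from $F$. Replace its successive terms of norm greater than $\eta$ by $Y_1,Y_2,\ldots$ to obtain $(X_i)$, and by $Y_1',Y_2',\ldots$ to obtain $(X_i')$. Both sequences are i.i.d. with law $F$. Primes now refer to the second. Let $\nu_N\sim p_\eta N$ be the number of replacements among the first $N$ terms.

Take $m=\nu_N$ in (2.16) and translate all $Y_j,Y_j'$ by a common vector of size $O(b_N)$. Each left side changes by $O(\log\log N)$. Indeed, the coefficient of the linear Taylor term is $O(Nb_N)$, by the law of the iterated logarithm for each sequence, and the remainder is $O(Nb_N^2)$.

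Thus $G_N-G_N'$, which is smooth near $0$, has gradient $o(N^{1/8})$ at $\theta_N'$. Lemma 2.1(b) gives $\theta_N-\theta_N'=o(N^{-7/8})$. Likewise,

$$\sum_{i\le N}(|X_i-\theta_N|^{-1}-|X_i'-\theta_N|^{-1})=2\sigma_\eta\Psi_{\nu_N}+o(N^{1/8}).$$

By (2.14) and (2.15), replacing $\theta_N$ by $\theta_N'$ in the primed terms changes this sum by at most

$$|\theta_N-\theta_N'|(\Gamma_N+\Gamma_N'+C_\eta N)=o(N^{11/24}).$$

Therefore

$$N(V_N-V_N')=2\sigma_\eta\Psi_{\nu_N}+o(R)\quad\text{a.s.} \tag{2.17}$$

Under (ii) there is a $K$, not depending on $\eta$, with $P(R|V_N-V_N'|>K)\le1/2$ for large $N$. By (2.17), $R(V_N-V_N')$ has a centred normal limit with variance $4p_\eta\sigma_\eta^2$. So $\sigma_\eta$ is bounded.

Under (iii), $K=\limsup|V_n-V|/b_n$ is a finite constant by the Hewitt–Savage law. Given $(\nu_N)$, the increments $\Psi_{\nu_{2N}}-\Psi_{\nu_N}$ are independent normal variables, with variances eventually at least $N/3$. By the second Borel–Cantelli lemma they exceed $Nb_N/2$ infinitely often. Hence $\limsup|\Psi_{\nu_N}|/(Nb_N)\ge1/5$, and (2.17) gives $\sigma_\eta\le5K$. □

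PROOF OF THEOREM 2.3. We apply Le Cam's two point argument at infinitely many scales. Choose integers $n_j$ growing so fast that, with $r_j=n_j^{-1/2}$,

$$r_1\le1/10,\qquad r_{j+1}\le r_j^3,\qquad r_{j+1}^{2-p}\le4^{-j-1}r_j,\qquad\epsilon_{n_j}\le4^{-j}.$$

For $s\in\{0,1\}^{\mathbb N}$ put $t_j=\sum_{i<j}s_ir_i$ and $t=\sum_is_ir_i$. Then $v_j=(t-t_j)/r_j$ lies in $[0,2]$ and equals $s_j+O(r_j^2)$.

Let $H_s$ be the following law on the first coordinate axis. It has mass $2^{-j}r_j^p$ at each of $t_j\pm3r_j$, for every $j$. The remaining mass lies at $\pm1$, with

$$H_s\{1\}-H_s\{-1\}=t(1+t^2)^{-1/2}.$$

Both of these last two masses exceed $1/3$. Let $u_1,\ldots,u_d$ be the coordinate vectors, and let $F_s$ be the equal mixture of $H_s$ and the uniform law on $\{\pm u_2,\ldots,\pm u_d\}$.

The two atoms $t_j\pm3r_j$ lie on opposite sides of $t$, at distance at least $r_j$ from it. Hence $EU(X-tu_1)=0$, so the median is $\theta=tu_1$, and $E|X-\theta|^{-p}<\infty$. By symmetry $A$ and $B$ are diagonal. The entry $B_{22}$ is a smooth positive function of $t$, and

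$$A_{22}=\alpha(t)+\sum_j2^{-j}r_j^{p-1}\frac{3}{9-v_j^2},$$

with $\alpha$ smooth and positive. Both entries are bounded away from zero and infinity, uniformly in $s$.

Change $s_j$ from $0$ to $1$. The $j$th term of the series increases by $(1/24+o(1))2^{-j}r_j^{p-1}$, and the later terms do not change. The earlier terms, $\alpha(t)$ and $B_{22}$ change in total by $O(r_j/r_{j-1})=O(4^{-j}r_j^{p-1})$. So for large $j$, the entry $D_{22}=B_{22}/A_{22}^2$ changes by at least $2c_12^{-j}r_j^{p-1}$, for a constant $c_1>0$.

The masses at $\pm1$ change by $O(r_j)$, and the atoms that move have total mass $O(r_j^3)$. The squared Hellinger distance between the two laws is therefore $O(1/n_j)$. Their $n_j$-fold products thus have total variation distance bounded away from one. It follows that the two values of

$$P_s\{|\hat D_{n_j}-D(F_s)|\ge c_12^{-j}n_j^{-(p-1)/2}\}$$

have sum at least $c>0$. Average over independent fair digits $s_i$ and apply the reverse Fatou lemma. For some $s$, the displayed probability has positive upper limit as $j\to\infty$. Since $2^{-j}/\epsilon_{n_j}\to\infty$, this $F_s$ has the required property. □

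PROOF OF THEOREM 2.4. (a) Splitting the sum at $N=1/|x|$ gives, for $0<|x|\le\delta$,

$$\sum_N\frac{N\gamma(x)}{\log N}\le\frac{C|x|^{-2}}{\log(e+|x|^{-1})}.$$

Fix $0<\epsilon<1/2$ and apply Lemma 2.2(b) with $t=N^{1/2-\epsilon}$. By (2.2) and the Borel–Cantelli lemma, almost surely for large $n$, we have $|S_n(X_i)|>N^{1/2-\epsilon}$ for all $i\le n$ with $|X_i|\le\delta$.

Let $k_N$ count the indices that contribute to at least one $W_{n,1}$, $N\le n<2N$. Then eventually $W_{n,1}\le N^\epsilon rk_N$. Lemma 2.2(b) with $t=R$ gives $E(rk_N)\le Ce_N$. Under (2.2), relation (2.11) holds for every $p\in[1,2)$. Hence $W_{n,1}=o(N^{\epsilon-(p-1)/2})$ a.s. Take $p$ close to $2$ and $\epsilon$ small, and finish with Lemma 2.3 as in the proof of Theorem 2.1.

(b) We have $|A_n|\ge V_n/2$, and the smallest eigenvalue of $D_n$ is at most $|A_n|^{-2}$. So it suffices to prove $\limsup V_n=\infty$ a.s. If this fails, the Hewitt–Savage law gives a constant $K$ such that $V_n<K$ eventually, a.s. We obtain a contradiction by inserting one observation. We may assume $\lambda\le1$.

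Put $\epsilon=1/(2KN)$. Let $\mathcal E_n$ be the set of $x$ whose distance from the median of $X_1,\ldots,X_n,x$ lies in $(0,\epsilon]$. We claim that for a constant $C_2$, almost surely for large $n$,

$$\mathcal E_n\subset\{x:|x-\theta_n|\le C_2/N\},\qquad\operatorname{area}(\mathcal E_n)\ge\pi\epsilon^2. \tag{2.18}$$

Let $u(\alpha)=(\cos\alpha,\sin\alpha)^T$, and let $\phi(\alpha)$ be the point at which $G_n$ has the subgradient $u(\alpha)$. By Lemma 2.1, $\phi$ is well defined, Lipschitz, and within $C/N$ of $\theta_n$. The condition for a minimum shows that $\mathcal E_n$ consists of the points

$$x=\phi(\alpha)+su(\alpha),\qquad0\le\alpha<2\pi,\quad0<s\le\epsilon,$$

the new median being $\phi(\alpha)$. This parametrization is one to one, because that median is unique. Its Jacobian has absolute value $s+\phi'(\alpha)^Tu'(\alpha)\ge s$ almost everywhere, because subgradients are monotone. The area formula proves (2.18).

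Call a pair $n,m\in[N,2N)$ *close* if $|\theta_n-\theta_m|\le2C_2/N$. The observations are a.s. distinct. So if $n<m$ are close and $V_m\le K$, then (2.4) and (2.5) give $|S_m(\theta_n)|\le2+8KC_2$. Conditioning on $X_1,\ldots,X_n$ and using (2.7),

$$P(n,m\text{ are close},\ V_m\le K,\ |\theta_n|\le\delta)\le C/(m-n). \tag{2.19}$$

Near $0$ put $w(x)=\lambda(|x|)/f(x)\le1$. Let $\mathcal G_N$ be the event, determined by $X_1,\ldots,X_{2N-1}$, on which the following hold:

1. For all $N\le n<2N$, (2.18) holds and $|\theta_n|\le K_1r$.
2. There are at most $K_1N\log N$ ordered close pairs, including those with $n=m$.
3. $\sum_{j<2N}w(X_j)I(|X_j|\le2K_1r)\le K_2$.

The last sum has mean at most $8\pi K_1^2$. By Lemma 2.1, (2.6), (2.19) and Markov's inequality, we can fix $K_1$ and then $K_2$ so that $P(\mathcal G_N)\ge1/2$ for large $N$.

On $\mathcal G_N$, Turán's theorem provides at least $N/(K_1\log N)$ indices no two of which are close. Their sets $\mathcal E_n$ are disjoint. So $\mathcal E=\bigcup_{N\le n<2N}\mathcal E_n$ has area at least $c/(N\log N)$. For large $N$ it lies in $|x|\le2K_1r$. Discarding the disc $|x|\le1/N$, we get

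$$\int_{\mathcal E}w\,dF\ge ca_N/N,\qquad\text{where } a_N=\lambda(1/N)/\log N. \tag{2.20}$$

By (2.3) and monotonicity, $\sum_Na_N=\infty$.

For $N/2<i\le N$, let $H_i$ be the event that the sequence with $X_i$ deleted satisfies $\mathcal G_N$ and that $X_i$ lies in the set $\mathcal E$ of that sequence. By the choice of $\epsilon$, $H_i$ implies

$$J_N=\{V_n\ge K\text{ for some }N<n\le2N\}.$$

If some $H_i$ occurs, condition 3 for the corresponding deleted sequence bounds the total weight of all other indices $j$ for which $H_j$ occurs. Thus

$$\sum_{N/2<i\le N}w(X_i)I(H_i)\le(K_2+1)I(J_N).$$

Let $\mathcal F_m=\sigma(X_1,\ldots,X_m)$. Given $\mathcal F_{N/2}$, each deleted sequence has the same law as the original and is independent of the deleted term. Hence (2.20) gives

$$P(J_N\mid\mathcal F_{N/2})\ge ca_NP(\mathcal G_N\mid\mathcal F_{N/2}).$$

Start all sums at a large $N$. A partial sum of $a_NP(\mathcal G_N\mid\mathcal F_{N/2})$ is at most the corresponding partial sum of $a_N$, and has mean at least half of it. It therefore exceeds a quarter of it with probability at least $1/3$. So $\sum_NP(J_N\mid\mathcal F_{N/2})=\infty$ with probability at least $1/3$.

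Since $J_N\in\mathcal F_{2N}$, Lévy's conditional Borel–Cantelli lemma applies separately to the even and the odd powers of two. It shows that $J_N$ occurs infinitely often with positive probability. This contradicts the choice of $K$. □

*Remarks.* (a) Condition (1.2) is needed if every location estimate with error $O(b_n)$ is allowed. Suppose Assumption A holds and (1.2) fails. By the Borel–Cantelli lemma, $|X_n-\theta|\le Kb_n$ infinitely often, for some $K$. Fix a unit vector $u$ and a large $K'$, and replace $\theta_n$ by $X_n+n^{-2}u$ whenever $|X_n-\theta_n|\le K'b_n$. The new estimate still has error $O(b_n)$ a.s., but its plug in Hessian has norm at least $n$ infinitely often.

(b) Consider a spherically symmetric law with

$$P(|X-\theta|\le t)=\frac{t^2}{\log(1/t)\{\log\log(1/t)\}^2}$$

for small $t$. It satisfies Assumption C but not (1.2). So Theorem 2.2 strictly enlarges the class of distributions with the iterated logarithm rate, and under Assumption A no further enlargement is possible.

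(c) For a locally bounded density in the plane, Bose (1995, Remark (b)) doubted that the plug in estimate could achieve even a slower rate. Theorem 2.1(a) shows that it has the rate $n^{-1/2+\epsilon}$ in probability. For almost sure convergence his doubt was justified: Theorem 2.4(b) applies whenever the density is bounded away from zero near $\theta$. In particular, no inverse moment of order $p<2$ ensures strong consistency in the plane, whereas order one suffices for distributions not carried by a plane.
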